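# PRESCRIBING THE MAXIMAL FLOWS OF THREE COMMODITIES IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Introduction.** This paper concerns the converse of the maximal flow problem:

*Several shipping problems between given cities are listed, and a number is written against each. Is there a network, with any number of intermediate junctions, in which the maximal flow of each problem is the number written against it?*

A companion question asks whether a given linear inequality among these maximal flows holds in every network.

For one commodity both questions can be decided, by virtue of the minimal cut theorem of Ford and Fulkerson **(4)**. Vertices which no chosen minimal cut separates may be identified, so only networks of bounded size need be examined **(6)**. The possible values form a polyhedral cone **(1)**, whose description has been pursued from Gomory and Hu **(5)** to the present **(2)**. Ford and Fulkerson noticed that their theorem fails when each source must ship to its own sink, and Hu **(8)** recovered it for two such pairs. One may still hope that some effective set of rules governs the maximal flows of more commodities.

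We show that there is none. For finite undirected networks and problems with at most three commodities, where a commodity may have several sources and sinks, neither question can be decided by an algorithm. The first is undecidable even for one fixed list of problems. For two commodities both are decidable.

The closest earlier result is that of Krauthgamer and Mosenzon **(10)**: a network with six terminals cannot in general be replaced by one of bounded size having the same feasible demand vectors. That result concerns infinitely many flow problems at once. Our Theorem 1 implies that a fixed finite list of maximal flow values already forces unbounded size, and that the size has no recursive bound in terms of the values. It was also known that the dual solutions of three-commodity problems have unbounded denominators; see **(9)**. Our reduction starts from Hilbert's tenth problem **(3; 11)**, as does that of Hatami and Norine **(7)** for inequalities among homomorphism densities.

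The theorems are stated in §1. In §2 we express divisibility by means of maximal flows, and in §3 proportion. These tests are put in standard form in §4 and combined in §5. Two commodities are treated in §6.

**1. Statement of the theorems.** A *network* is a finite undirected graph with a real capacity $c(e)\ge 0$ on each arc and a set $T$ of distinguished vertices, the *terminals*. A *problem* with $k$ commodities is written

$$Q=(S_1\to S_1';\ \dots;\ S_k\to S_k'),$$

where, for each $i$, the sets $S_i$ of sources and $S_i'$ of sinks are disjoint subsets of $T$. Sets belonging to different commodities may overlap. A *flow* assigns non-negative amounts to chains (simple paths), each joining $S_i$ to $S_i'$ for some $i$, so that the total amount through each arc is at most its capacity. Chains may pass through terminals. The largest total amount of a flow is the *value* $\operatorname{val}Q$. A vector is *realizable* for a list of problems if it is their vector of values in some network.

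THEOREM 1. *For every recursively enumerable set $A$ of positive integers there are a finite list of problems, each with at most three commodities, and rational vectors $v,v'$, such that for positive integers $n$ the vector $v+v'/n$ is realizable if and only if $n\in A$. In particular, for a certain fixed list, realizability of rational vectors is undecidable.*

THEOREM 2. *No algorithm decides, given a set of terminals, problems $Q_j$ with at most three commodities, and integers $\gamma_j$, whether $\sum\gamma_j\operatorname{val}Q_j\ge 0$ in every network with those terminals.*

We shall use the dual description of the value. Orient the arcs arbitrarily. For a function $\varphi$ on the vertices, let $\Delta\varphi$ be its value at the tail of an arc less its value at the head. A *labelling* for $Q$ is a map $y$ from the vertices to $[0,1]^k$ with $y_i=1$ on $S_i$ and $y_i=0$ on $S_i'$. It gives each arc the *length* $\ell=\max_i|\Delta y_i|$, and its *weight* is $\sum c\ell$, summed over the arcs. Then

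$$\operatorname{val}Q=\text{the least weight of a labelling for }Q.\tag{1}$$

Indeed, the dual linear programme asks for arc lengths placing each $S_i$ at distance at least 1 from $S_i'$. Given such lengths, take for $y_i$ the distance to $S_i'$, truncated at 1.

Three consequences of (1) will be used. There is an optimal labelling with rational coordinates, since the constraints on labellings and lengths are rational. Changing one capacity by $\epsilon$ changes no value by more than $\epsilon$. Finally, on a given graph each value is the minimum of finitely many computable rational linear functions of the capacities, so both our questions are decidable for networks with a given number of vertices. The theorems therefore have the following consequence.

COROLLARY. *For the fixed list of Theorem 1, the number of vertices needed to realize a realizable rational vector is not bounded by any recursive function of that vector. The true inequalities of the kind in Theorem 2 are not recursively enumerable.*

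Until §4 we also allow *bounds*. To write $u[\theta]$ among the sources or sinks of a commodity means that a new vertex is attached to $u$ by an arc of capacity $\theta$, and is used in place of $u$. In (1), the condition on $y_i(u)$ is then dropped. The weight acquires the term $\theta(1-y_i(u))$ for a source, or $\theta y_i(u)$ for a sink.

**2. A test for divisibility.** Take six terminals $o,o',a,a',w,w'$. For $M,m\ge0$ put

$$\begin{aligned}
Q_1&=(a[M],\,a'[M]\to o,\,o'),\\
Q_2&=(o[M]\to o';\ \ a[M]\to a';\ \ w[m]\to w'),\\
Q_3&=(o,\,a\to o',\,a'[M/4];\ \ o,\,a[M/4]\to o',\,a';\ \ w\to w'),
\end{aligned}$$

and define the *test*

$$\operatorname{Div}(M,m)=(2M-\operatorname{val}Q_1)+(2M+m-\operatorname{val}Q_2)+(\operatorname{val}Q_3-2M-\tfrac12m).$$

Write $\|t\|$ for the distance from $t$ to the nearest integer.

LEMMA 1. *In every network $D=\operatorname{Div}(M,m)$ is non-negative, and there is a number $\delta\in[0,1]$ such that*

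$$|m-\delta M|\le 4D,\qquad\text{and, if }\delta>0,\qquad m\delta^2\,\|4/\delta\|\le 640D.$$

The idea is that when $D=0$ the labels of the third commodity move like a billiard ball between two parallel walls. The distance between the walls must then fit evenly into the length of the journey. We detect this with a periodic function, as in a well-known proof that a rectangle tiled by rectangles with an integer side has an integer side **(12)**.

*Proof.* Take maximal flows for $Q_1$ and $Q_2$. For each source which ships less than its bound, add an arc carrying the deficit from the corresponding terminal directly to one of its sinks. The total capacity added is the sum of the first two brackets in $D$. In the enlarged network, every source of $Q_1$ and $Q_2$ ships exactly its bound, and

$$\operatorname{val}Q_3\le 2M+\tfrac12m+D.$$

We work in this network, discarding arcs of capacity zero.

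Let $y$ be an optimal labelling for $Q_3$, and put

$$z=\tfrac12(y_1-y_2),\quad s=\tfrac12(y_1+y_2),\quad x=y_3,\quad \delta=1-y_2(a),\quad \delta'=y_1(a').$$

Then $\ell=\max(|\Delta z|+|\Delta s|,\ |\Delta x|)$. The pair $(z,s)$ equals $(0,1)$ at $o$, $(0,0)$ at $o'$, $(\delta/2,\,1-\delta/2)$ at $a$, and $(\delta'/2,\,\delta'/2)$ at $a'$. Let $C=\sum c\ell$, without the terms for the bounds, and let $\Gamma=M(\delta+\delta')/2$. The weight of $y$ is $C+\Gamma/2$, so

$$(C-2M)+(C-2M+\Gamma-m)\le 2D.\tag{2}$$

On each arc let $g$ be the net flow for $Q_1$, and $f$ the net flow of the third commodity of $Q_2$. Call the chains of the first two commodities of $Q_2$ *wall chains*, and let $h$ be their total amount through the arc. Put $c'=c-h$, $g''=gh/c$ and $g'=g-g''$. Then

$$|f|\le c',\quad |g'|\le c',\quad |g''|\le h,\qquad \sum f\Delta x=m,\qquad \sum g\Delta z=\Gamma .$$

For a wall chain $P$ of amount $k_P$, let $\epsilon_P$ be its length less the decrease of $s$ from its source to its sink. Then $\epsilon_P\ge\sum_{e\in P}|\Delta z|$, and the length of $P$ is at most $1+\epsilon_P$. The following three quantities are non-negative:

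$$R_1=\sum(c'\ell-g'\Delta z),\qquad R_2=\sum(c'\ell-f\Delta x),\qquad R_3=\sum_P k_P\epsilon_P=\sum h\ell-2M+\Gamma .$$

Since $\sum g''\Delta z\le\sum h|\Delta z|\le R_3$, we have

$$R_1\le\sum c'\ell-\Gamma+R_3=C-2M,\qquad R_2+R_3=C-2M+\Gamma-m.$$

Thus both brackets in (2) are non-negative, whence

$$D\ge 0,\qquad R_1+R_2+R_3\le 2D,\qquad |\Gamma-m|\le 2D.$$

The wall chains from $a$ to $a'$ give

$$|\delta M-\Gamma|=\tfrac12M|\delta-\delta'|\le R_3.\tag{3}$$

Hence $|m-\delta M|\le4D$.

Now suppose $\delta>0$, and let $\omega$ be either $\omega_1=2\pi/\delta$ or $\omega_2=4\pi/\delta$. Define on the vertices

$$\Phi_\pm=e^{i\omega(x\pm z)},\qquad G=\tfrac12(\Phi_-+\Phi_+)=e^{i\omega x}\cos\omega z,\qquad F=\tfrac12(\Phi_--\Phi_+)=-ie^{i\omega x}\sin\omega z .$$

The function $F$ vanishes at $o,o',a$. Summing along the chains of the flows, we obtain

$$\sum(f\Delta G+g'\Delta F)+\sum g''\Delta F=m\,(G(w)-G(w'))+MF(a').\tag{4}$$

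Consider the first sum. On each arc,

$$f\Delta G+g'\Delta F=\tfrac12(f+g')\Delta\Phi_-+\tfrac12(f-g')\Delta\Phi_+ ,$$

and the modulus of this is at most

$$\tfrac12\omega\,\big(|f+g'|\,|\Delta x-\Delta z|+|f-g'|\,|\Delta x+\Delta z|\big).\tag{5}$$

We also have

$$\big(|f+g'|+|f-g'|\big)\big(|\Delta x+\Delta z|+|\Delta x-\Delta z|\big)\le 4c'\ell,$$

$$|f+g'|\,|\Delta x+\Delta z|+|f-g'|\,|\Delta x-\Delta z|\ge 2(f\Delta x+g'\Delta z).$$

Subtraction shows that (5) is at most $\omega(2c'\ell-f\Delta x-g'\Delta z)$. So the first sum in (4) has modulus at most $\omega(R_1+R_2)$.

For the second sum, note that $\sin\omega z=0$ at the source of a wall chain $P$. Hence $|\sin\omega z|\le\min(1,\omega\epsilon_P)$ all along $P$, and

$$\sum_{e\in P}|\Delta F|\le\omega\epsilon_P+\omega(1+\epsilon_P)\min(1,\omega\epsilon_P)\le(2\omega+\omega^2)\epsilon_P .$$

The second sum therefore has modulus at most $\sum h|\Delta F|\le(2\omega+\omega^2)R_3$.

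Finally $M|F(a')|\le\omega R_3$ by (3). As $\omega>3$, these estimates give

$$m\,|G(w)-G(w')|\le 2\omega^2(R_1+R_2+R_3)\le4\omega^2D.$$

Since $x(w)=1$ and $x(w')=0$, taking imaginary parts yields

$$m\,|\cos\omega z(w)|\,|\sin\omega|\le4\omega^2D.$$

If $|\cos\omega_1z(w)|\ge\frac12$, then $m|\sin\omega_2|\le2m|\sin\omega_1|\le16\omega_1^2D$. Otherwise $|\cos\omega_2z(w)|>\frac12$, and $m|\sin\omega_2|\le 8\omega_2^2D=32\omega_1^2D$. Since $|\sin\omega_2|\ge2\|4/\delta\|$, in both cases $m\delta^2\|4/\delta\|\le64\pi^2D\le640D$. ∎

We next construct networks in which the test vanishes. They are made from a single kind of piece, which we describe together with a labelling. For $0<\delta\le1$ assign the labels

$$o:(1,1,\tfrac12),\qquad o':(0,0,\tfrac12),\qquad a:(1,1-\delta,\tfrac12),\qquad a':(\delta,0,\tfrac12).$$

For finitely many $x\in[0,1]$ there will be a vertex $v_x$ labelled $(\frac12,\frac12,x)$, with $v_1=w$ and $v_0=w'$.

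A *step* of capacity $c$ over an interval $[x-\delta,x]\subseteq[0,1]$, *based on* $a,a'$, has the two *ends* $v_x,v_{x-\delta}$ and a new vertex $v^*$ labelled

$$(\tfrac12+\tfrac12\delta,\ \tfrac12-\tfrac12\delta,\ x-\tfrac12\delta).$$

Its arcs are the following, where $v$ runs over the two ends.

| Arcs | Capacity | Length |
|---|---|---|
| $v^*a,\ v^*a'$ | $c$ | $(1-\delta)/2$ |
| $v^*v$ | $c$ | $\delta/2$ |
| $vo,\ vo'$ | $c/2$ | $1/2$ |

The weight of a step is $2c$. Each of the following two flows saturates all its arcs.

* The *idle* flow sends $c/2$ along $a\,v^*v\,o'$ and along $o\,v\,v^*a'$, for each end $v$. These chains have length 1.
* The *active* flow sends $c/2$ along $o\,v\,o'$ for each end $v$, and $c$ along each of $a\,v^*a'$ and $v_x\,v^*v_{x-\delta}$. The lengths are $1$, $1-\delta$ and $\delta$ respectively.

A network is a *model* of a test if:

* the test vanishes in it;
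* each terminal $u\ne o$ which occurs in the test with a bound $\theta$ can send $\theta$ to $o$;
* the total capacity at each terminal is at most $10M$.

LEMMA 2. *If $m>0$ and $M=nm$ for a positive integer $n$, then $\operatorname{Div}(M,m)$ has a model.*

*Proof.* Put $\delta=1/n$, and take $n$ steps of capacity $m$ whose intervals partition $[0,1]$. The idle flows, with the chains from $o$ reversed, show that $\operatorname{val}Q_1=2M$. The active flows show that $\operatorname{val}Q_2=2M+m$. As a labelling for $Q_3$, our labels have weight $2M+M\delta/2=2M+m/2$. The test is thus at most 0, and vanishes by Lemma 1.

Each of $a,a'$ can send $M$ to $o$ through the vertices $v^*$ and the ends of the steps. The terminal $w$ can send $m/2$ directly and $m/2$ through the other end of its step. The total capacity at each terminal is at most $2M$. ∎

**3. A test for proportion.** Adjoin two more terminals $b,b'$, and put

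$$P(\theta,\beta)=(o,\,a,\,b\to o';\ \ o,\,a[\theta]\to o',\,a',\,b';\ \ w[\beta]\to w').$$

Let $P(\theta)$ be the same problem with no bound on $w$, and let

$$K=\operatorname{val}\,(o,\,a,\,b\to o',\,a',\,b').$$

The first two commodities together ship at most $K$, so

$$\operatorname{val}P(\theta,\beta)\le K+\beta.\tag{6}$$

Given $\alpha_1,\beta_1,\alpha_2,\beta_2\ge0$, write $M=\alpha_1+\alpha_2$ and $m=\beta_1+\beta_2$. Define the test

$$\operatorname{Pro}(\alpha_1,\beta_1;\alpha_2,\beta_2)=\sum_{(\theta,\beta)}\big(K+\beta-\operatorname{val}P(\theta,\beta)\big)+\big(\operatorname{val}P(\tfrac12M)-K-\tfrac52m\big),$$

where $(\theta,\beta)$ runs over the four pairs

$$(0,\,2m),\qquad(M,\,3m),\qquad(\alpha_1,\,2m+\beta_1),\qquad(\alpha_2,\,2m+\beta_2).$$

LEMMA 3. *In every network $D=\operatorname{Pro}(\alpha_1,\beta_1;\alpha_2,\beta_2)$ is non-negative, and there is a rational number $r$ such that*

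$$|\beta_1-r\alpha_1|+|\beta_2-r\alpha_2|\le2D.$$

*Consequently $|\alpha_1\beta_2-\alpha_2\beta_1|\le2D\max(\alpha_1,\alpha_2)$.*

*Proof.* Take a rational optimal labelling $y$ for $P(M/2)$, and put $r=1-y_2(a)$. The same labelling shows that

$$\operatorname{val}P(\theta,\beta)\le\operatorname{val}P(\tfrac12M)+r(\theta-\tfrac12M).$$

By (6), each of the four summands in $D$ is non-negative. Keeping just one of them, together with the last bracket, we get

$$(\beta-\tfrac52m)-r(\theta-\tfrac12M)\le D$$

for each of the four pairs. With $e_j=\beta_j-r\alpha_j$, the four left sides are $\frac12(\pm e_1\pm e_2)$. Hence $|e_1|+|e_2|\le2D$. The last assertion follows from $\alpha_1\beta_2-\alpha_2\beta_1=\alpha_1e_2-\alpha_2e_1$. ∎

LEMMA 4. *If $M>0$ and $\beta_j=r\alpha_j$ for $j=1,2$, where $r$ is rational and $0<r\le\frac12$, then $\operatorname{Pro}(\alpha_1,\beta_1;\alpha_2,\beta_2)$ has a model.*

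*Proof.* Write $r=p/2q$ with positive integers $p\le q$, and put $c=M/q$, so that $pc=2m$. Use the labels of §2 with $\delta=r$, and label $b,b'$ as $a,a'$ would be labelled for $\delta=\frac12$. Take a vertex $v_x$ for each multiple $x$ of $1/2q$ in $[0,1]$. These points divide $[0,1]$ into *cells*, numbered $0,\dots,2q-1$.

Install three families of steps:

(i) for $0\le j<q$, a step of capacity $c$ over $[j/2q,\ j/2q+r]$, based on $a,a'$;

(ii) for $0\le j<p$, a step of capacity $c$ over $[j/2q,\ j/2q+\frac12]$, based on $b,b'$;

(iii) steps of capacity $m$ over $[0,\frac12]$ and $[\frac12,1]$, based on $b,b'$.

Families (i) and (ii) cover the $i$th cell the same number $\nu_i\le p$ of times. In both cases $\nu_i$ counts the solutions of $j+j'=i$ with $0\le j<q$ and $0\le j'<p$. Join the ends of the $i$th cell by an arc of capacity $c(p-\nu_i)$. Finally add an arc $ob$ of capacity $2m$, and arcs $ow,wo'$ of capacity $3m$. These last three arcs have length $\frac12$.

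For $0\le t\le1$ we construct a flow for $P(tM,\,2m+tm)$. In families (i) and (iii) use $t$ times the active flow plus $1-t$ times the idle flow. In family (ii) exchange these proportions. Send $3m$ along $o\,w\,o'$, and saturate the cell arcs in the direction of decreasing $x$. The pieces fit together as follows.

* The chains from $a$ to $a'$ carry $tM$. They are fed by the source $a[tM]$, whose arc has length $r$.
* The chains from $b$ to $b'$ carry $(1-t)pc+2tm=2m$. They are fed from $o$ through the arc $ob$.
* The active pieces $v_x\,v^*v_{x-\delta}$ and the cell arcs carry, across the $i$th cell,
$$tc\nu_i+(1-t)c\nu_i+tm+c(p-\nu_i)=2m+tm.$$
This does not depend on $i$, so they join up into chains from $w$ to $w'$.

Assign the chains ending at $o'$ to the first commodity, and those ending at $a'$ or $b'$ to the second. They saturate all arcs at these three terminals, and hence ship exactly $K$. Thus (6) is an equality for $(\theta,\beta)=(tM,\,2m+tm)$, and all four pairs in the test have this form.

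Moreover every arc is saturated, and every chain used has length 1. So the weight of our labelling equals the total flow. For $t=\frac12$ this gives $\operatorname{val}P(M/2)\le K+\frac52m$. The test is therefore at most 0, and vanishes by Lemma 3.

The terminal $a$ can send $M$ to $o$ through family (i), and $w$ can send $3m$ directly. Since $c\le M$ and $m\le M/2$, the total capacity at each terminal is less than $10M$. ∎

**4. Removing the bounds.** A *scheme* consists of the following:

* finitely many non-negative *quantities*, subject to homogeneous linear equations and weak inequalities with integer coefficients;
* finitely many tests, whose arguments are positive integer multiples of the quantities.

Different tests use different terminals, except that all share $o$. Let $T$ be the set of all their terminals.

The admissible vectors of quantities form a rational polyhedral cone. Choose non-zero generators $\xi^{(j)}$ of this cone whose coordinates are integer multiples of 4, and write the vector of quantities as $\sum\zeta_j\xi^{(j)}$ with $\zeta_j\ge0$. Every bound in the tests is then a sum of certain $\zeta_j$, with repetitions.

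For each occurrence of a bound $u[\theta]$, and each summand $\zeta_j$ of $\theta$, introduce a new terminal, called a *leaf*, with *foot* $u$ and *index* $j$. Replace that occurrence by its leaves. For each $j$ introduce one further leaf $t_j$, with foot $o$ and index $j$. Let $T'$ consist of $T$ and the leaves.

If $N$ is a network with terminals $T$, let $N[\zeta]$ be obtained by joining each leaf of index $j$ to its foot with capacity $\zeta_j$. For $S\subset T'$ write $\lambda(S)=\operatorname{val}(S\to T'\setminus S)$. In $N[\zeta]$ we have $\zeta_j=\lambda(t_j)$, and each problem with bounds has become an ordinary problem with the same value. Thus *each quantity and each test is a computable rational linear combination of values of ordinary problems in $N[\zeta]$*.

An arbitrary network with terminals $T'$ need not have this form. We measure its departure from the form by

$$E=\sum_t\big(\lambda(t)+\lambda(t,u)-\lambda(u)\big)+\sum_{t\ne t_j}\big(\lambda(t)+\lambda(t_j)-2\operatorname{val}(t\to t_j)\big).$$

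Here $t$ runs over leaves, and $u$ and $j$ denote the foot and index of $t$. The next lemma rests on the familiar device of contracting a minimal cut around a terminal.

LEMMA 5. *There is a constant $\kappa$, computable from the scheme, with the following property. In every network $N'$ with terminals $T'$ we have $E\ge0$, and there are $N$ and $\zeta\ge0$ such that the values of any problem in $N'$ and in $N[\zeta]$ differ by at most $\kappa E$.*

*Proof.* Let $d(X)$ be the capacity of the arcs leaving a vertex set $X$. We claim that if $X\cap T'=\{u\}$, then contracting $X$ to $u$ changes no value by more than $d(X)-\lambda(u)$.

Contraction cannot lower a value. For the other direction, take an optimal labelling and give every vertex of $X$ the label of $u$. Take also a flow of amount $\lambda(u)$ from $u$ to the other terminals, and stop each chain just after it first leaves $X$. The new length of the last arc of such a chain is at most the old length of the chain. Thus the part of the capacity leaving $X$ which these chains use has new weight at most the old weight of the arcs meeting $X$. The unused part has weight at most $d(X)-\lambda(u)$. This proves the claim.

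Now consider a leaf $t$ with foot $u$, and put $\epsilon=\lambda(t)+\lambda(t,u)-\lambda(u)$. By the minimal cut theorem and the claim, we may contract a set to $t$, without changing any value, so that $d(\{t\})=\lambda(t)$. Choose $X$ with $X\cap T'=\{t,u\}$ and $d(X)=\lambda(t,u)$. Let $\gamma$ be the capacity from $t$ to the complement of $X$. Then

$$\lambda(u)\le d(X\setminus\{t\})=d(X)+\lambda(t)-2\gamma=\lambda(u)+\epsilon-2\gamma .$$

In particular $\epsilon\ge0$. Contract $X\setminus\{t\}$ to $u$, and delete the arcs at $t$ which do not go to $u$. No value changes by more than $(\epsilon-2\gamma)+\gamma\le\epsilon$. The leaf $t$ is now joined only to its foot, and any other leaf which had this property keeps it.

Each term in the second sum of $E$ is at least $|\lambda(t)-\lambda(t_j)|$. Hence all terms of $E$ are non-negative in every network.

Apply the above operation to the leaves in turn. Then change the capacity joining each leaf of index $j$ to its foot to $\lambda(t_j)$. The result has the form $N[\zeta]$. Each operation changes the values by at most the current $E$. Since $E$ is a fixed linear combination of values, each operation multiplies $E$ by at most a computable constant. The lemma follows. ∎

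Conversely, suppose that for some admissible quantities every test has a model. Form $N$ by identifying the vertices $o$ of these models, and choose $\zeta$ representing the quantities. A chain between two terminals of one model stays in that model, so every test vanishes. Every foot other than $o$ can send the capacity of its leaf to $o$, so $E=0$ in $N[\zeta]$. We call $N[\zeta]$ a *model of the scheme*.

If all quantities are at most 1, then so are the $\zeta_j$. In that case all values in the model are below a constant depending only on the scheme, because the capacities at the terminals are so bounded.

One more reduction turns linear equations among values into prescribed values.

LEMMA 6. *Let $Q_1,\dots,Q_k$ be problems with at most three commodities, let $B$ be a positive integer, and let $\Lambda$ be a rational matrix. There are a list of problems with at most three commodities, and a rational affine map $\tau$, such that $\tau(\eta)$ is realizable for that list if and only if some network has*

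$$\operatorname{val}Q_j\le B\quad(1\le j\le k),\qquad \Lambda\,(\operatorname{val}Q_j)_{j}=\eta .$$

*Proof.* We may suppose $\Lambda$ integral. A *gauge* is a pair of new terminals $g,g'$, with the prescription that the maximal flow from $\{g,g'\}$ to all other terminals is 0. Its *reading* is $\operatorname{val}(g\to g')$.

Any non-negative readings can be produced by isolated arcs. Conversely, in any realization, adding $g$ to the sources and $g'$ to the sinks of the first commodity of a problem on other terminals adds exactly the reading to its value. We can therefore prescribe any sum of readings of distinct gauges, with or without one of the $\operatorname{val}Q_j$.

Prescribe that $\operatorname{val}Q_j$ plus the reading of a new gauge is $B$. This can be met precisely when $\operatorname{val}Q_j\le B$. Prescribe that this reading plus that of another new gauge is $B$, and so on. We obtain as many gauges as we wish reading $\operatorname{val}Q_j$, and as many reading $B-\operatorname{val}Q_j$. Each of the given equations now says that a certain sum of readings equals a coordinate of $\eta$ plus a constant. ∎

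**5. Proof of Theorems 1 and 2.** By a *system* we mean finitely many equations of the forms

$$n_i=1,\qquad n_i+n_j=n_l,\qquad n_in_j=n_l .$$

The theorem of Davis, Putnam, Robinson and Matiyasevich **(3; 11)** states that every recursively enumerable set of positive integers is the projection, on one coordinate, of the set of positive integer zeros of an integer polynomial. Introducing unknowns for intermediate results, we see that it is the set of values of $n_1$ in the positive integer solutions of a system. In particular, solvability of systems in positive integers is undecidable.

For each unknown $n$ adjoin two new ones $n',n''$, with the equations $nn=n'$ and $nn'=n''$. If $n$ and $n^3$ are both multiples of $\frac14$, then $n$ is an integer. We may therefore assume that *every solution in positive multiples of $\frac14$ is integral*.

The *basic scheme* of such a system has quantities $U$, $Y$, and one $X_i$ for each unknown. Its linear conditions are

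* $U\le X_i\le Y$ for all $i$;
* $X_i=U$ for each equation $n_i=1$;
* $X_i+X_j=X_l$ for each equation $n_i+n_j=n_l$.

Its tests are $\operatorname{Div}(X_i,U)$ for each $i$, and $\operatorname{Pro}(2X_i,U;\,2X_l,X_j)$ for each equation $n_in_j=n_l$. If $(n_i)$ is a positive integer solution, $U>0$ and $X_i=n_iU$, then all these tests have models, by Lemmas 2 and 4.

LEMMA 7. *Suppose that the quantities are admissible, that $U>0$, and that in some network every test of the basic scheme is at most $D$, where*

$$D\le10^{-5}\,U\,(U/Y)^3 .$$

*Then the system has a solution in positive integers. If $D=0$, the numbers $X_i/U$ form such a solution.*

*Proof.* Put $H=Y/U$, $\epsilon=D/U$ and $x_i=X_i/U$. Then $1\le x_i\le H$ and $\epsilon H^3\le10^{-5}$.

For each $i$, Lemma 1 gives a number $\delta$ with $|1-\delta x_i|\le4\epsilon$. Hence $\delta\ge1/2H$, and

$$|x_i-1/\delta|\le8\epsilon H,\qquad \|4/\delta\|\le2560\,\epsilon H^2 .$$

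So $x_i$ is within $\gamma=648\,\epsilon H^2$ of a multiple $n_i$ of $\frac14$. Since $\gamma H<0.007$, the $n_i$ are positive. They satisfy the linear equations of the system with error at most $3\gamma<\frac14$, and hence exactly.

For a product equation, Lemma 3 gives $|x_ix_j-x_l|\le2\epsilon H$. Therefore

$$|n_in_j-n_l|\le2\epsilon H+\gamma(2H+\gamma+1)\le2\epsilon H+4\gamma H<\tfrac1{16}.$$

The left side is a multiple of $\frac1{16}$, so it vanishes. Thus $(n_i)$ is a solution, and is integral by our assumption. If $D=0$, then $n_i=x_i$. ∎

*Proof of Theorem 1.* Take a system representing $A$. We must force $U>0$ by equations alone, although $U$ may have to be arbitrarily small. For this we use the rationality in Lemma 3.

Add to the basic scheme three quantities $Z,R,R'$, with the conditions

$$Z\le Y,\qquad R\le Y,\qquad 8R'\le Y\le 8R'+U,$$

and the two tests

$$\operatorname{Pro}(Y,R;\,R,R'),\qquad \operatorname{Pro}(2X_1,U;\,2Y,Z).$$

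Let $D$ be the sum of all the tests. Regard $D$, $Y$ and $Z$ as linear combinations of values of ordinary problems on $T'$, as in §4, and consider the equations

$$E=0,\qquad D=0,\qquad Y=1,\qquad Z=1/n.\tag{7}$$

Suppose a network satisfies (7). By Lemma 5 we may take it to have the form $N[\zeta]$. All tests are then non-negative, so all vanish. By Lemma 3, $R=r$ and $R'=r^2$ for a rational $r$. Thus

$$8r^2\le1\le8r^2+U .$$

Since $8r^2\neq1$, it follows that $U>0$. By Lemma 7, the numbers $X_i/U$ solve the system in positive integers. The last test gives $X_1Z=UY$, that is, $X_1/U=n$. Hence $n\in A$.

Conversely, let $(n_i)$ be a positive integer solution with $n_1=n$. Put

$$Y=1,\qquad Z=1/n,\qquad U=1/\max_i n_i,\qquad X_i=n_iU .$$

Choose a positive rational $r$ with $8r^2\le1\le8r^2+U$, and put $R=r$, $R'=r^2$. These quantities are admissible and at most 1. As $r<\frac12$, every test has a model. A model of the scheme satisfies (7), and its values are bounded by an integer $B$ independent of $n$.

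Lemma 6, applied to (7) with this $B$, gives the required list and the vectors $v,v'$. ∎

*Proof of Theorem 2.* Given a system, add to its basic scheme quantities $U_1,U_2,U_3\le U$, and the tests

$$\operatorname{Pro}(2Y,U;\ 2U_{j-1},U_j)\qquad(j=1,2,3),$$

where $U_0=U$. Let $D$ again be the sum of all the tests, and put

$$L=(10^5+6)D-U_3 .$$

Express $L$ as a linear combination of values of ordinary problems on $T'$. Let $\sigma$ be the sum of the absolute values of its coefficients, and let $\kappa$ be an integer as in Lemma 5. We show that

$$L+\sigma\kappa E\ge0\tag{8}$$

holds in every network if and only if the system has no solution in positive integers. Since (8) can be computed from the system, this proves the theorem.

Suppose there is a solution $(n_i)$. Put $U=1$, $X_i=n_i$, $Y=\max_i n_i$ and $U_j=Y^{-j}$. Every test has a model. In a model of the scheme $D=E=0$ and $U_3>0$, so (8) fails.

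Suppose there is no solution. By Lemma 5 it suffices to prove $L\ge0$ in networks of the form $N[\zeta]$. There every test lies between 0 and $D$. If $U=0$, then $U_3=0$ and $L\ge0$. If $U>0$, Lemma 3 gives

$$U_j\le (U/Y)\,U_{j-1}+2D,$$

and hence $U_3\le U(U/Y)^3+6D$. By Lemma 7, $U(U/Y)^3<10^5D$. Thus $L\ge0$. ∎

**6. Two commodities.** The number three cannot be lowered in either theorem. This follows from the known boundedness of dual denominators for two commodities (compare **(8; 9)**) and the identification argument of **(6)**. We include the short proof.

THEOREM 3. *For any $k$ problems with at most two commodities on a terminal set $T$, every realizable vector is realized by a network with at most $|T|+25^k$ vertices. Hence, for such problems, realizability of rational vectors and validity of rational linear inequalities are decidable.*

*Proof.* Let $y$ be an optimal labelling for a two-commodity problem; a single commodity may be repeated. Put $p=y_1+y_2$ and $q=y_1-y_2$, so that $\ell=\frac12(|\Delta p|+|\Delta q|)$. For $0<\theta<1$ define

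$$\rho(t)=\tfrac12\big(\lfloor t+\theta\rfloor+\lceil t-\theta\rceil\big).$$

This function is non-decreasing and odd, commutes with integer translations, and has mean $t$ when $\theta$ is uniformly distributed. Set

$$y_1'=\tfrac12(\rho(p)+\rho(q)),\qquad y_2'=\tfrac12(\rho(p)-\rho(q)).$$

Wherever $y_i$ is 0 or 1 we have $y_i'=y_i$. By monotonicity, the mean weight of $y'$ equals the weight of $y$. Choose $\theta$ for which the weight does not exceed its mean, and truncate the coordinates to $[0,1]$. We obtain an optimal labelling whose coordinates are multiples of $\frac14$, so that it uses at most 25 labels.

Do this for each problem, and identify non-terminal vertices which receive the same label in all $k$ labellings. Identification cannot lower a value, and the labellings show that it raises none. Decidability now follows from the remarks after (1). ∎

Our proofs use commodities with several sources and sinks, so they do not settle the case in which each problem consists of just three source–sink pairs. Nor do they show that Theorem 2, like Theorem 1, holds for one fixed list of problems.
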